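# Optimal federated Kaczmarz algorithms for fixed schedules and single-client sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately a consistent linear system can be solved when its rows are divided among $M$ clients that have unlimited computing power but take part only intermittently. We compare algorithms, run in exact arithmetic, with arbitrary protocols that exchange $o(n^2)$ bits. The number $n$ of unknowns tends to infinity while the numbers of clients and messages stay fixed.

For every prescribed schedule, with any order, delays or network, the federated Kaczmarz algorithm becomes minimax optimal once its hyperplanes are kept and shared. No constant factor is lost. This one parameter-free algorithm is optimal on every class of systems defined by quadratic error bounds, where the lower bound for protocols relaxes those bounds by an arbitrarily small factor.

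When one uniformly random client takes part in each round, the optimal decay exponent of the mean square error is $(2+o(1))\sqrt{\mu/(M-1)}$ as the spectral gap $\mu$ tends to zero. It is attained by over-relaxed projections with relaxation parameter close to $M$.

## 1 Introduction

In this paper, we ask how well any method can solve a linear system in the federated setting, and we give Kaczmarz algorithms that reach the limit. The rows of $Ax=b$ are divided among $M\ge2$ clients. Client $i$ holds $A_ix=b_i$, whose solution set we denote by $C_i$.

**Assumption 1.** The system $Ax=b$ has exactly one solution $x^*$.

Jeong, Needell and Wu [1] introduced the federated Kaczmarz algorithm (FedRK) for this problem. Each selected client runs randomized Kaczmarz (RK) [2] from the current point $x$ and returns its displacement $\Delta$. The server reads the reply as an equation $\langle\Delta,y\rangle=\langle\Delta,\Delta+x\rangle$ in $y$, runs RK on the equations of that round, and then discards them. Linear convergence at an unspecified rate is proved in [1] in two regimes. We work in the regime where local problems are solved exactly, and we assume exact arithmetic in all upper bounds for Algorithms 1 and 2.

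We describe participation by a graph, as in [3]. A *schedule* is a finite partially ordered set $(\mathcal V,\prec)$ of *visits*. Each visit $v$ belongs to a client $i(v)$, and the visits of one client are totally ordered. The relation $u\prec v$ means that the message sent at $u$ is available at $v$. The output is computed from all messages. Rounds with partial participation, asynchronous updates and time-varying networks are all schedules.

Our first algorithm changes FedRK in one respect: the equations are kept, and clients treat them as additional rows.

> **Algorithm 1** (FedRK with shared equations). Fix an initial point $x_0$. At each visit $v$, client $i(v)$ does the following.
> 1. Let $B_v$ be the solution set of the equations posted at visits $u\prec v$, and project $x_0$ onto $B_v$ to get $x_v$.
> 2. Project $x_v$ onto $C_{i(v)}\cap B_v$ to get $c_v$, for instance by running RK to convergence.
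> 3. Put $\Delta_v=c_v-x_v$ and post the equation $\langle\Delta_v,x\rangle=\langle\Delta_v,c_v\rangle$.
>
> The output is the projection of $x_0$ onto the solution set of all posted equations.

The *relative error* of an output $\hat x$ is $\|\hat x-x^*\|/\|x_0-x^*\|$. We consider two kinds of competitors.

- In a *span method*, the visiting client may project any point in the affine hull of the points it knows onto its solution set, as often as it likes, and post the results. Initially only $x_0$ is known. The output lies in the affine hull of $x_0$ and all posted points. Coefficients may be chosen with full knowledge of the system.
- In a *protocol*, the visiting client sends a bit string of prescribed length. The string is an arbitrary measurable function of its data, the available messages, and private or shared random coins. The output is an arbitrary function of the messages and coins. Here we take $x_0=0$.

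We measure conditioning by distances. A system has the *error bound* $w\in[0,\infty)^M$ if
$$\|x-x^*\|^2\le\sum_{i=1}^Mw_i\operatorname{dist}(x,C_i)^2\qquad\text{for all }x.$$
It has *gap at least $\mu$* if this holds with every $w_i=1/(M\mu)$. Families of error bounds also describe clients of unequal importance and redundancy among clients.

Our main theorem says that whenever Algorithm 1 is slow on a system, every method is as slow on a system that is as well conditioned.

**Theorem 1.** *Fix a schedule, a system satisfying Assumption 1, and $x_0\ne x^*$. Let $\varepsilon$ be the relative error of Algorithm 1.*

*(a) One can give the clients additional equations satisfied by $x^*$ so that every span method following the schedule has relative error at least $\varepsilon$.*

*(b) For each $\eta\in(0,1)$ there are $\delta>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every protocol that follows the schedule and sends at most $\delta n^2$ bits in total, there is a system in $n$ unknowns such that:*

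- *it has the error bound $(1+\eta)w$ whenever the given system has the error bound $w$;*
- *the protocol has relative error at least $(1-\eta)\varepsilon$ on it, with probability at least $1-\eta$.*

**Corollary 1.** *Fix a schedule and a nonempty set $\mathcal W$ of error bounds that some system satisfies. Let $\mathcal E$ be the supremum of the relative error of Algorithm 1 over all systems, in any dimension, that satisfy $\mathcal W$. Then $\mathcal E$ is the minimax error of span methods on this class. Moreover, for each $\eta\in(0,1)$:*

*(a) For some $\delta>0$ and all large $n$, every protocol with at most $\delta n^2$ bits has relative error at least $\mathcal E-\eta$, with probability at least $1-\eta$, on some system satisfying $(1+\eta)\mathcal W$.*

*(b) Some protocol with $O(n)$ bits achieves $\|\hat x-x^*\|\le\mathcal E+\eta$ on all systems that satisfy $\mathcal W$ and have $\|x^*\|\le1$.*

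*The constants depend on the schedule, $\mathcal W$ and $\eta$.*

Algorithm 1 knows neither $\mathcal W$ nor the future schedule. It thus plays the role that Krylov methods play for a single matrix [4]. The idea that a greedy method produces its own worst-case example also appears in the work of Drori and Taylor [5]. Retaining hyperplanes or search directions is an established way to accelerate projection methods [6–9].

Lower bounds for distributed problems with several rounds usually restrict what clients may compute. Arjevani and Shamir [10] make such a structural assumption and ask for bounds without it. The recent bounds for capped participation in [11] concern zero-respecting methods, and those in [12] concern matrix–vector queries. The unrestricted bounds in [13, 14] show that quadratic communication can be necessary, but they do not identify the best error at a given conditioning.

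The next result gives explicit rates for Algorithm 1. A set of visits is a *down-set* if it contains all predecessors of its elements. A schedule *contains $k$ epochs* if there are down-sets $\emptyset=D_0\subset\dots\subset D_k=\mathcal V$ such that, for each $j\ge1$, every client has a visit in $D_j$ that comes after all of $D_{j-1}$.

By *$N$-client sampling* we mean the scheme of [1]. Each round has an independent, uniformly random set of $N$ clients, who see the messages of all earlier rounds.

**Theorem 2.** *Under Assumption 1, let $\varepsilon$ be the relative error of Algorithm 1.*

*(a) Suppose that $\max_i\operatorname{dist}(x,C_i)\ge\gamma\|x-x^*\|$ for all $x$, where $0<\gamma<1$. If the schedule contains $k$ epochs, then*
$$\varepsilon^2\le\frac1{1+(1-\gamma^2)\sinh^2(k\vartheta)},\qquad\vartheta=\log\frac{1+\gamma}{1-\gamma}.$$

*(b) If the gap is at least $\mu$, then after $T$ rounds of $N$-client sampling,*
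$$\mathbb E\,\varepsilon^2\le4^{-\lfloor T/k_0\rfloor},\qquad k_0=\big\lceil4\sqrt{M/(N\mu)}\,\big\rceil.$$

With full participation, momentum methods tuned to the spectrum already give rates of order $\sqrt\mu$ [15]. Part (a) applies with $\gamma=\sqrt\mu$, requires no tuning, and allows any order within an epoch.

The hard system in Theorem 1 depends on the schedule. The theorem therefore does not settle random sampling, where the system is fixed before the clients are drawn. For $N=1$ we find the optimal rate by a second algorithm.

> **Algorithm 2** (leave-one-out FedRK). The server stores points $z_1=\dots=z_M=x_0$. In each round it does the following.
> 1. Draw a uniformly random client $i$ and send it $u_i=\frac1{M-1}\sum_{j\ne i}z_j$.
> 2. Receive the projection $p$ of $u_i$ onto $C_i$.
> 3. Replace $z_i$ by $(1-\theta)z_i+\theta\big(u_i+\omega(p-u_i)\big)$.
>
> The output is $\frac1M\sum_iz_i$.

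**Theorem 3.** *Fix $M\ge2$ and $\eta\in(0,1/2)$. There is $\mu_0>0$ such that the following hold for $0<\mu\le\mu_0$ and every $T\ge1$.*

*(a) Put $\rho=2(1-\eta)\sqrt{\mu/(M-1)}$, $\omega=M-M(M-1)\rho$ and $\theta=1-\eta$. On every system with gap at least $\mu$, the mean square relative error of Algorithm 2 after $T$ rounds is at most*
$$\frac4\eta\exp\Big(-2(1-2\eta)\,T\sqrt{\frac\mu{M-1}}\Big).$$

*(b) Let $1\le N\le M$. There are $\delta>0$ and $n_0$ such that, for $n\ge n_0$, every protocol that uses $T$ rounds of $N$-client sampling and at most $\delta n^2$ bits has mean square relative error at least*
$$\frac12\exp\Big(-2(1+\eta)\,NT\sqrt{\frac\mu{M-1}}\Big)$$
*on some system in $n$ unknowns with gap at least $\mu$. The system does not depend on the sampled clients, and the protocol may see all the samples in advance.*

For $N=1$ the exponents agree to leading order. The guarantees for accelerated RK and its block version give the worst-case exponent $\sqrt{\mu/M}$ [16, 17], about half the optimal value. By Theorem 2(b), Algorithm 1 attains the optimal exponent for $N=1$ up to a constant factor without knowing $\mu$.

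Leaving out the receiver's own contribution is borrowed from message passing [18]. For two clients, Algorithm 2 is a damped form of Young's over-relaxation [19].

### 1.1 Contribution

First, we show that one modification of FedRK is minimax optimal for all prescribed schedules and all error-bound classes at once. Second, we find the optimal exponent under single-client sampling to leading order in the gap, together with an algorithm that attains it. Both lower bounds hold, in high dimension, for arbitrary protocols with subquadratic communication. They follow from a theorem that converts obstructions for span methods into obstructions for protocols.

### 1.2 Organization

Section 2.1 fixes notation, and Section 2.2 proves the conversion theorem. Section 2.3 treats Algorithm 1. Section 2.4 proves both parts of Theorem 3. Section 3 discusses limitations and open questions.

## 2 Main Results

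### 2.1 Notation

When we study a given system, we translate it so that $x^*=0$, and we write $e=x_0$. The $C_i$ are then linear subspaces. We write $P_C$ for the orthogonal projection onto $C$, and put $R_i=I-P_{C_i}$. The gap is at least $\mu$ exactly when
$$H:=\frac1M\sum_iR_i\succeq\mu I.$$

Let $\operatorname{past}(v)=\{u:u\prec v\}$. A *barrier* for a schedule is a family of subspaces $(K_v)_{v\in\mathcal V}$ such that
$$K_u\subseteq K_v\ \text{ if }u\prec v,\qquad R_{i(v)}e\in K_v,\qquad R_{i(v)}K_v\subseteq K_v.$$
For a down-set $D$, let $K_D=\sum_{v\in D}K_v$.

The projection $P_{C_{i(v)}}$ maps $e+K_v$ into itself. By induction, every point that a span method produces at $v$ lies in $e+K_v$. Hence
$$\text{every span method has error at least }\operatorname{dist}(e,K_{\mathcal V}).\tag{1}$$

We write $\mathsf H$, $\mathsf h$, $I(\cdot\,;\cdot)$ and $\mathrm{KL}$ for entropy, differential entropy, mutual information and relative entropy, all in nats. We use their chain rules and the variational inequality
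$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\,e^f.\tag{2}$$

We also use two standard facts.

**(F1)** [20] The singular values of an $n\times p$ standard Gaussian matrix with $p\le n$ lie within $\sqrt p+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.

**(F2)** (Wilks' distribution [21].) Let $U$ be a uniformly random $L\times r$ matrix with orthonormal columns. Let $F\subset\mathbb R^L$ be a fixed subspace of dimension $f$, where $1\le f\le L-r$. Then $\det(U^TP_{F^\perp}U)$ is distributed as a product of independent variables with laws $\mathrm{Beta}\big(\frac{L-f-l+1}2,\frac f2\big)$, $l=1,\dots,r$.

### 2.2 A technical theorem

We now extend (1) to protocols.

**Theorem 4.** *Let $C_1,\dots,C_M$ be subspaces of a finite-dimensional Euclidean space $\mathcal H$ with trivial intersection. Let $e\in\mathcal H$ be a unit vector and $\eta\in(0,1)$. For all large $n$ there is a random system in $n$ unknowns, with solution $x^*$, such that the following hold as $n\to\infty$.*

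*(i) $\|x^*\|\to1$ in probability. With probability tending to one, the system has the error bound $(1+\eta)w$ for every error bound $w$ of $(C_i)$.*

*(ii) For every schedule, every barrier for it, and every sequence of protocols following it with $o(n^2)$ bits,*
$$\mathbb P\big(\|\hat x-x^*\|\ge(1-\eta)\operatorname{dist}(e,K_{\mathcal V})\big)\to1.$$

*The random system does not depend on the schedule.*

*Roadmap of the proof for Theorem 4:* We embed $\mathcal H$ in $\mathbb R^n$ by a Gaussian map and hide each $C_i$ inside a random subspace of dimension proportional to $n$. At visit $v$ we reveal the embedding on $K_v$, as one reveals pointers in [22]. We then show by induction that the messages carry only $o(n)$ information about the rest of the embedding.

The induction step is the next lemma. Its proof charges one message against many conditionally independent copies of the hidden directions, in the spirit of multi-instance arguments [23].

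**Lemma 1.** *Let $W$, $U$ and $Z$ be independent, where $W$ is an $n\times L$ standard Gaussian matrix and $U$ is a uniformly random $L\times r$ matrix with orthonormal columns. Let $m$ be a discrete random variable with $\mathsf H(m)\le B$, and put $a=I(U,Z;m\mid W)$. If $L\ge4$, $k\ge1$ is an integer with $kr\le L/4$, and $\kappa=a+B/k$, then*
$$I(WU,Z;m)\le a+\kappa+\sqrt{nr\kappa}+\frac{4n}L\Big(a+\frac{kr^2}2\Big).\tag{3}$$

*Proof.* Since $Z$ is independent of $W$, we have $I(Z;m)\le I(Z;m\mid W)\le a$. This settles $r=0$. For $r\ge1$, let $\mathsf h_0$ be the differential entropy of a standard Gaussian vector in dimension $d=nr$. The matrix $WU$ is standard Gaussian and independent of $Z$, so
$$I(WU,Z;m)\le a+\mathsf h_0-\mathsf h(WU\mid Z,m).\tag{4}$$

Given $(W,m)$, draw independent copies $(U_j,Z_j)$, $j=1,\dots,k$, from the conditional law of $(U,Z)$. Denote the whole collection by $\mathcal U$.

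Compare the law of $(W,\mathcal U)$ given $m$ with the product of the law of $W$ and $k$ copies of the law of $(U,Z)$. The mean relative entropy is $I(W;m)+ka\le k\kappa$. By the chain rule, the law of $W$ given $(\mathcal U,m)$ has mean relative entropy at most $k\kappa$ from the standard Gaussian law.

Let $F_j$ be the span of the columns of $U_1,\dots,U_{j-1}$, and write
$$U_j=P_{F_j}U_j+V_jS_j,\qquad S_j=(U_j^TP_{F_j^\perp}U_j)^{1/2}.$$
The conditional law of $U_j$ is absolutely continuous with respect to the uniform law. Thus $S_j$ is almost surely invertible, and the columns of $V_1,\dots,V_k$ are orthonormal.

Let $\mathcal F_j=(\mathcal U,m,WV_1,\dots,WV_{j-1})$. Let $\kappa_j$ be the mean relative entropy of the law of $WV_j$ given $\mathcal F_j$ from the standard Gaussian law. The chain rule gives $\sum_j\kappa_j\le k\kappa$. Fix $j$ with $\kappa_j\le\kappa$.

The triple $(WU_j,Z_j,m)$ has the law of $(WU,Z,m)$, and $\mathcal F_j$ determines both $WP_{F_j}U_j$ and $S_j$. Therefore
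$$\mathsf h(WU\mid Z,m)\ge\mathsf h(WU_j\mid\mathcal F_j)=\mathsf h(WV_j\mid\mathcal F_j)+n\,\mathbb E\log\det S_j.\tag{5}$$

To bound the first term, suppose that $\xi\in\mathbb R^d$ has relative entropy $\kappa'$ from a standard Gaussian vector $g$. For $t\ge0$ we have $\log\mathbb E\,e^{t(d-\|g\|^2)}\le dt^2$. Hence (2) gives $d-\mathbb E\|\xi\|^2\le2\sqrt{d\kappa'}$, and
$$\mathsf h(\xi)=\mathsf h_0-\kappa'+\tfrac12(\mathbb E\|\xi\|^2-d)\ge\mathsf h_0-\kappa'-\sqrt{d\kappa'}.$$
Applying this conditionally and using Jensen's inequality, we get
$$\mathsf h(WV_j\mid\mathcal F_j)\ge\mathsf h_0-\kappa-\sqrt{nr\kappa}.\tag{6}$$

The second term in (5) vanishes if $j=1$. Otherwise put $f=(j-1)r$. Each factor $\beta$ in (F2) has first parameter $p\ge3L/8$. The digamma function satisfies $\psi'(x)\le2/x$ for $x\ge1$, so
$$\log\mathbb E\,\beta^{-L/8}=\int_0^{f/2}\big(\psi(p+y)-\psi(p-L/8+y)\big)\,dy\le\frac f2.$$
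Given $(W,m,U_1,\dots,U_{j-1})$, the law of $U_j$ has mean relative entropy at most $a$ from the uniform law. Applying (2) to $-\frac L8\log\det S_j^2$ gives
$$-\mathbb E\log\det S_j\le\frac4L\Big(a+\frac{kr^2}2\Big).\tag{7}$$
Combining (4)–(7) proves (3). ∎

*Proof of Theorem 4.* **The random system.** Choose $\alpha>0$ so small that $\beta=2\sqrt{M\alpha}<1$ and $(1+\beta)^2/(1-\beta)^2\le1+\eta$. Put $L=\lfloor\alpha n\rfloor$. Let $G:\mathcal H\to\mathbb R^n$ be a standard Gaussian map.

If $C_i\ne\{0\}$, take a uniformly random isometry $U_i:C_i\to\mathbb R^L$ and an $n\times L$ standard Gaussian matrix $W_i^0$. All these objects are independent. Set
$$W_i=GU_i^*+W_i^0(I-U_iU_i^*),$$
so that $W_iU_i=G|_{C_i}$. If $C_i=\{0\}$, set $W_i=0$.

Let $x^*=-Ge/\sqrt n$. Give client $i$ the equations $A_ix=A_ix^*$, where $A_i$ is the projection onto $(\operatorname{range}W_i)^\perp$. Its solution set is
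$$x^*+\operatorname{range}W_i=-GR_ie/\sqrt n+\operatorname{range}W_i.$$
Its data are therefore a function of $X_i=(W_i,GR_ie)$.

**Proof of (i).** The law of large numbers gives $\|x^*\|\to1$. Let $E_i=(\operatorname{range}U_i)^\perp$ if $C_i\ne\{0\}$, and $E_i=\{0\}$ otherwise. Define a map $\Theta$ on the orthogonal sum $\mathcal H\oplus E_1\oplus\dots\oplus E_M$ by $G/\sqrt n$ on $\mathcal H$ and $W_i^0/\sqrt n$ on $E_i$.

By (F1), its singular values lie in $[1-\beta,1+\beta]$ with probability tending to one. Extend $\Theta$ by an isometry from a further summand $E_0$ onto the orthogonal complement of its range. Then $\Theta$ is onto $\mathbb R^n$, and $\operatorname{range}W_i=\Theta(C_i\oplus E_i)$.

Let $w$ be an error bound of $(C_i)$. Testing it on any unit vector gives $\sum_iw_i\ge1$. Testing it on a unit vector of $C_j$, when there is one, gives $\sum_{i\ne j}w_i\ge1$. So for $y=y_{\mathcal H}+\sum_{j=0}^My_j$ with $y_j\in E_j$,
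$$\sum_iw_i\operatorname{dist}(y,C_i\oplus E_i)^2=\sum_iw_i\operatorname{dist}(y_{\mathcal H},C_i)^2+\sum_{j=0}^M\|y_j\|^2\sum_{i\ne j}w_i\ge\|y\|^2.$$
Applying $\Theta$ costs at most the factor $1+\eta$. This proves (i).

**Proof of (ii).** By averaging, we may fix the coins of each protocol. We may also assume that every visiting client has $C_i\ne\{0\}$, since otherwise $e\in K_{\mathcal V}$ and there is nothing to prove.

For a down-set $D$, let $m_D$ be its messages and $G_D=G|_{K_D}$. We claim that
$$J_D:=I(G;m_D\mid G_D)=o(n).\tag{8}$$

Given $G$, the $X_i$ are independent. Prescribing the value of $m_D$ imposes a separate condition on each $X_i$, namely that client $i$ sends the prescribed messages at its visits in $D$. Now let $v$ be maximal in $D$, and put
$$D'=D\setminus\{v\},\qquad P=\operatorname{past}(v),\qquad P^+=P\cup\{v\}.$$
All earlier visits of client $i(v)$ lie in $P$. It follows that
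$$\text{the law of }m_v\text{ given }\big(G,m_{D'},(X_j)_{j\ne i(v)}\big)\text{ depends only on }(G,m_P).\tag{9}$$

This has two consequences. First,
$$I(G;m_v\mid m_{D'},G_D)\le\mathsf H(m_v\mid m_P,G_{P^+})-\mathsf H(m_v\mid m_P,G)\le J_{P^+}.$$
Conditioning on a further function of $G$ cannot increase mutual information with $G$, so $I(G;m_{D'}\mid G_D)\le J_{D'}$. Hence
$$J_D\le J_{D'}+J_{P^+}.\tag{10}$$

Second, for every function $Y$ of $G$ and every client $i$,
$$I(G;m_D\mid Y,X_i)\le I(G;m_D\mid Y).\tag{11}$$
To see this, list $D$ in an order compatible with $\prec$ and expand both sides by the chain rule. A message of client $i$ contributes zero on the left. For any other message $m_v$, with previous messages $m_<$, (9) gives
$$\mathsf H(m_v\mid m_<,Y,X_i)-\mathsf H(m_v\mid m_<,G,X_i)\le\mathsf H(m_v\mid m_<,Y)-\mathsf H(m_v\mid m_<,G).$$

We prove (8) by induction on $|D|$, starting from $J_\emptyset=0$. By (10), only the case $D=P^+$ needs attention. Put $i=i(v)$ and $Y=G_D=G|_{K_v}$. Since $m_v$ is a function of $(X_i,m_P)$, inequality (11) gives
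$$a_n:=I(G;m_D\mid Y,X_i)=I(G;m_P\mid Y,X_i)\le J_P=o(n).$$

Because $K_v$ is invariant under $P_{C_i}$, we have $C_i=C^-\oplus C^+$ with $C^-\subseteq K_v$ and $C^+\perp K_v$. Define the restrictions
$$U^-=U_i|_{C^-},\qquad U=U_i|_{C^+},\qquad W=W_i|_{(\operatorname{range}U^-)^\perp},\qquad Z=G|_{(K_v\oplus C^+)^\perp}.$$
Given $(Y,U^-)$, the variables $W,U,Z$ are as in Lemma 1, with $r=\dim C^+$ and with $L-\dim C^-$ in place of $L$. Moreover, $(WU,Z)$ is the part of $G$ not contained in $Y$. Since $U^-$ is independent of $G$,
$$J_D\le I(G;m_D\mid Y,U^-)=I(WU,Z;m_D\mid Y,U^-).$$

The tuples $(X_i,Y)$ and $(W,Y,U^-)$ determine each other almost surely. Indeed, $W_i$ is injective, $W_iU^-=G|_{C^-}$, and $Y$ determines $GR_ie$ because $R_ie\in K_v$. Given either tuple, $G$ and $(U,Z)$ also determine each other. Thus
$$I(U,Z;m_D\mid W,Y,U^-)=a_n.$$

Let $B=o(n^2)$ be the number of bits, and apply Lemma 1 conditionally on $(Y,U^-)$ with $k=\lceil\sqrt{B+1}\,\rceil$. The right side of (3) is concave in $a$, so we may average it. Both $k$ and $B/k$ are $o(n)$, while $r$ and $n/L$ are bounded. Hence $J_D=o(n)$, which proves (8).

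Finally, suppose that $\sigma=\operatorname{dist}(e,K_{\mathcal V})>0$. The vector $g=\sigma^{-1}GP_{K_{\mathcal V}^\perp}e$ is standard Gaussian and independent of $G_{\mathcal V}$. If $\|\hat x-x^*\|<(1-\eta)\sigma$, then $g$ lies in a ball of radius $(1-\eta)\sqrt n$ whose center is determined by $(G_{\mathcal V},m_{\mathcal V})$.

A ball has the largest Gaussian measure when it is centered at the origin. Every ball of this radius therefore has measure at most $e^{-cn}$, where $c=c(\eta)>0$. Apply (2) to $cn$ times the indicator of the event, comparing with the law under which $g$ is independent of $(G_{\mathcal V},m_{\mathcal V})$. The event has probability at most $(J_{\mathcal V}+\log2)/(cn)$, which tends to zero. ∎

Theorem 4 also applies along subsequences of dimensions. This gives the statements involving $\delta$ and $n_0$: if no such pair worked, there would be a sequence of counterexamples with $n\to\infty$ and $o(n^2)$ bits.

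### 2.3 Proof of Theorem 1, Corollary 1 and Theorem 2

*Roadmap of the proof for Theorem 1:* We shrink each client's solution set to the span of the points it produced while running Algorithm 1. This preserves every error bound. For the new system, the posted equations form a barrier.

**Lemma 2.** *Let $x^*=0$ and $K_v=\operatorname{span}\{\Delta_u:u\preceq v\}$. Each equation posted by Algorithm 1 reads $\langle\Delta_v,x\rangle=0$, and*
$$c_v=P_{K_v^\perp}e,\qquad c_v\in P_{C_{i(v)}}\big(e+K_{\operatorname{past}(v)}\big).$$
*For every down-set $D$, the set $e+K_D$ is the affine hull of $e$ and $\{c_v:v\in D\}$. In particular, Algorithm 1 is a span method, with output $P_{K_{\mathcal V}^\perp}e$.*

*Proof.* We use induction along the schedule. Put $K=K_{\operatorname{past}(v)}$ and $i=i(v)$. Then $B_v=K^\perp$ and $x_v=P_{K^\perp}e$. The point $c_v$ is the projection of both $x_v$ and $e$ onto the subspace $C_i\cap K^\perp$. Hence $\langle\Delta_v,c_v\rangle=0$.

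We now have $c_v\perp K_v$ and $e-c_v=P_Ke-\Delta_v\in K_v$, so $c_v=P_{K_v^\perp}e$. The same identity shows that $K_v=K+\mathbb R(c_v-e)$, which gives the claim about affine hulls.

Finally, $C_i\cap K^\perp$ is the orthogonal complement of $P_{C_i}K$ inside $C_i$. Thus $c_v\in P_{C_i}e+P_{C_i}K$. ∎

*Proof of Theorem 1.* Normalize $\|e\|=1$, so that $\varepsilon=\operatorname{dist}(e,K_{\mathcal V})$. Define
$$C_i'=\operatorname{span}\{c_v:i(v)=i\}\subseteq C_i.$$
Passing from $C_i$ to $C_i'$ adds equations satisfied by $x^*$ and can only increase distances. So every error bound persists.

Fix a visit $v$ of client $i$, and let $u$ be any visit of the same client. By Lemma 2, $c_u-c_v\in K_v$ if $u\prec v$, and $c_u\perp K_v$ if $u\succeq v$. Hence $C_i'$ is the sum of a subspace of $K_v$ and a subspace of $K_v^\perp$. It follows that $R_i'=I-P_{C_i'}$ maps $K_v$ into itself. Also $R_i'e=R_i'(e-c_v)\in K_v$.

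Thus $(K_v)$ is a barrier for $(C_i')$, and (1) proves (a).

For (b), apply Theorem 4 to $(C_i')$ with $\eta/2$ in place of $\eta$. With probability tending to one over the system and the coins, the system has the required error bounds and the relative error is at least $(1-\eta)\varepsilon$. Averaging gives a single system with the stated properties. ∎

*Proof of Corollary 1.* The claim about span methods follows from Lemma 2 and Theorem 1(a). Part (a) follows from Theorem 1(b), applied to a system whose error is close to $\mathcal E$.

For (b), consider the finitely many chains $\pi=(v_1\prec\dots\prec v_l)$, including the empty chain. Put
$$y_\pi=P_{C_{i(v_l)}}\cdots P_{C_{i(v_1)}}e.$$
By Lemma 2, the output of Algorithm 1 is an affine combination of the $y_\pi$.

Let $\mathcal G$ be the set of Gram matrices of $(y_\pi)$ over all systems satisfying $\mathcal W$ and all unit vectors $e$. It is convex, because error bounds are preserved by orthogonal direct sums.

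It is also compact. Indeed, we can shrink $C_i$ to the span of those $y_\pi$ whose chain ends at client $i$, and then restrict to the span of all the $y_\pi$. This preserves the $y_\pi$ and the error bounds, and it bounds the dimension. In bounded dimension, the admissible tuples of projections and unit vectors form a compact set.

Sion's minimax theorem [24], applied to a function linear on the compact convex set $\mathcal G$ and convex in $t$, gives
$$\inf_{\sum_\pi t_\pi=1}\ \max_{\Gamma\in\mathcal G}t^T\Gamma t=\max_{\Gamma\in\mathcal G}\ \inf_{\sum_\pi t_\pi=1}t^T\Gamma t\le\mathcal E^2.$$
So one fixed affine combination has relative error at most $\mathcal E+\eta/2$ on the whole class.

The clients compute and post the points $y_\pi$ in the original coordinates. These points lie in a bounded ball, so each can be rounded to any fixed Euclidean accuracy with $O(n)$ bits. Projections are nonexpansive, so a small enough fixed accuracy changes the output by at most $\eta/2$. ∎

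*Proof of Theorem 2.* (a) Put $e_j=P_{K_{D_j}^\perp}e$ and $d_j=e_{j-1}-e_j$. The vector $d_j$ lies in the layer $K_{D_j}\cap K_{D_{j-1}}^\perp$. These layers are orthogonal to each other and to $e_k$.

Fix a client $i$, and let $v$ be its visit in epoch $j$. Then $K_{D_{j-1}}\subseteq K_v\subseteq K_{D_j}$. By Lemma 2, $c_v=e_j+Pd_j$, where $P$ projects onto a subspace of the $j$th layer. Hence
$$c_v-\tfrac12(e_{j-1}+e_j)=\tfrac12(2P-I)d_j$$
lies in that layer and has norm $\|d_j\|/2$.

Let $F_j=\sqrt{1-\gamma^2}\sinh(j\vartheta)$, and consider
$$y=\sum_{j=1}^k(F_j-F_{j-1})\frac{e_{j-1}+e_j}2=F_ke_k+\sum_{j=1}^k\frac{F_{j-1}+F_j}2d_j.$$
Replacing each midpoint by the corresponding $c_v$ gives a point of $C_i$. Since this works for every $i$,
$$\gamma^2\|y\|^2\le\max_i\operatorname{dist}(y,C_i)^2\le\frac14\sum_j(F_j-F_{j-1})^2\|d_j\|^2.$$
Because $\gamma=\tanh(\vartheta/2)$, we have $(F_j-F_{j-1})^2-\gamma^2(F_j+F_{j-1})^2=4\gamma^2$. Therefore
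$$F_k^2\|e_k\|^2\le\sum_j\|d_j\|^2=\|e\|^2-\|e_k\|^2,$$
which proves (a).

(b) Let $e_t$ be the error after $t$ rounds. For every client $i$, let $c_{t,i}$ be the point it would produce in the next round, and put $r_{t,i}=e_t-c_{t,i}$. Let $\xi_{t,i}$ indicate that it is sampled, and put $p=N/M$.

For $y=\sum_{t<k}e_t$, the vector $y-\sum_{t<k}r_{t,i}$ lies in $C_i$. Hence
$$\operatorname{dist}(y,C_i)\le\Big\|\sum_{t<k}\Big(1-\frac{\xi_{t,i}}p\Big)r_{t,i}\Big\|+\frac1p\Big\|\sum_{t<k}\xi_{t,i}r_{t,i}\Big\|.$$
The first sum is a martingale. The second has orthogonal terms, because equations posted in different rounds have orthogonal normals. Each of the two terms on the right therefore has second moment at most $p^{-1}\sum_{t<k}\mathbb E\|r_{t,i}\|^2$.

For a sampled client, Lemma 2 gives $\|r_{t,i}\|^2\le\|e_t\|^2-\|e_{t+1}\|^2$. Averaging over the sample and summing over $t$, we get $\frac1M\sum_{i,t}\mathbb E\|r_{t,i}\|^2\le\|e_0\|^2$. Also $\langle y,e_k\rangle=k\|e_k\|^2$, so $\|y\|\ge k\|e_k\|$. The gap condition now yields
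$$\mu k^2\,\mathbb E\|e_k\|^2\le\frac{4M}N\|e_0\|^2.$$
The argument applies conditionally from any round onward. Taking $k=k_0$ and iterating proves (b). ∎

### 2.4 Proof of Theorem 3

*Roadmap of the proof for Theorem 3:* At $\omega=M$ and $\theta=1$, Algorithm 2 conserves a quadratic energy in expectation on every system. Lowering $\omega$ adds friction. We add a cross term to the energy, as in hypocoercivity arguments [25], to show that the friction acts on all of it. For the lower bound, we construct one system on a tree that has a good barrier for every sequence of samples, and apply Theorem 4.

*Proof of Theorem 3(a).* A bar, or the symbol $\operatorname{av}$, denotes the average over clients. Positive constants $c,C$ depend only on $M$, and $C_\eta$ depends only on $M$ and $\eta$. We take $\mu$ small enough that $M\rho\le1/2$. Then $\omega-1=(M-1)(1-M\rho)\ge1/2$.

Put $\langle x,y\rangle_*=\langle x,H^{-1}y\rangle$. If $y_i\in\operatorname{range}R_i$ for all $i$, then
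$$\langle\bar y,x\rangle=\operatorname{av}\langle y_i,R_ix\rangle\le\big(\operatorname{av}\|y_i\|^2\big)^{1/2}\langle x,Hx\rangle^{1/2}.$$
Consequently
$$\|\bar y\|_*^2\le\operatorname{av}\|y_i\|^2,\qquad\|y_i\|_*^2\le M\|y_i\|^2.\tag{12}$$

Let $q_i=R_iu_i$. If client $i$ is sampled, then $z_i$ changes by $\theta\Delta_i$, where
$$\Delta_i=u_i-z_i-\omega q_i=M(u_i-\bar z)-\omega q_i=-\frac M{M-1}(z_i-\bar z)-\omega q_i.\tag{13}$$
In particular, $\bar\Delta=-\omega\bar q$. The vector $y_i=-R_iz_i/(\omega-1)$ changes by $\theta s_i$, where
$$s_i=-\frac{R_i\Delta_i}{\omega-1}=q_i-y_i=\frac M{M-1}R_i\bar z-M\rho\,y_i.\tag{14}$$

Define
$$\Sigma=\operatorname{av}\|z_i-\bar z\|^2,\qquad\Sigma_*=\operatorname{av}\|z_i-\bar z\|_*^2,\qquad Q=\operatorname{av}\|q_i\|^2,\qquad E=\operatorname{av}\|\Delta_i\|^2,$$
$$V=\Sigma+(M-1)\|\bar z\|^2,\qquad X=\langle\bar z,\bar y\rangle_*,\qquad\tilde V=V-(M-1)^2\rho X.$$
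A superscript $+$ denotes the value after one round, and expectations below are conditional on the present state.

**Step 1: $\tilde V$ is comparable to $V$.** We have $-(\omega-1)\bar y=H\bar z+\operatorname{av}R_i(z_i-\bar z)$. By (12) and $H\succeq\mu I$,
$$(\omega-1)|X|\le\|\bar z\|^2+\|\bar z\|\sqrt{\Sigma/\mu}\le\frac V{M-1}+\frac V{2\sqrt{(M-1)\mu}}.$$
Thus $(M-1)^2\rho|X|\le\frac{\rho+1-\eta}{1-M\rho}V$. For small $\mu$ it follows that
$$\frac\eta2V\le\tilde V\le2V.\tag{15}$$

**Step 2: the change in $V$.** Since $V=\operatorname{av}\|z_i\|^2+(M-2)\|\bar z\|^2$, sampling client $i$ gives
$$\begin{aligned}V^+-V&=\frac{2\theta}M\langle z_i+(M-2)\bar z,\Delta_i\rangle+\frac{2(M-1)\theta^2}{M^2}\|\Delta_i\|^2\\&=\frac{2(M-1)\theta}M\Big\langle\bar z-\frac\omega Mq_i,\Delta_i\Big\rangle-\frac{2(M-1)\theta\eta}{M^2}\|\Delta_i\|^2.\end{aligned}$$
The second line uses (13) and $\theta^2=\theta-\theta\eta$. Equation (13) also gives
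$$\langle q_i,\Delta_i\rangle=(M-\omega)\|q_i\|^2-M\langle q_i,\bar z\rangle.$$
When we average over $i$, the terms containing $\langle\bar z,\bar q\rangle$ cancel. We obtain
$$\mathbb EV^+-V=-2\theta\rho(M-1)^2\frac\omega MQ-\frac{2(M-1)\theta\eta}{M^2}E.\tag{16}$$

**Step 3: the change in $X$.** Direct expansion gives
$$\mathbb EX^+-X=\frac\theta M\big(\langle\bar z,\bar s\rangle_*-\omega\langle\bar q,\bar y\rangle_*\big)+\frac{\theta^2}{M^2}\operatorname{av}\langle\Delta_i,s_i\rangle_*.$$
By (12)–(14),
$$\langle\bar z,\bar s\rangle_*=\frac M{M-1}\|\bar z\|^2-M\rho X,\qquad\langle\bar q,\bar y\rangle_*\le Q+C\sqrt{QE},$$
$$\operatorname{av}\|\Delta_i\|_*^2\le C(Q+\Sigma_*),\qquad\operatorname{av}\|s_i\|_*^2\le CE.$$
Therefore
$$\mathbb EX^+-X\ge\theta\Big(\frac{\|\bar z\|^2}{M-1}-\rho X-\frac\omega MQ\Big)-C\sqrt{(Q+\Sigma_*)E}.\tag{17}$$

By (13) and $\omega\le M$, we also have $\Sigma\le(M-1)^2\frac\omega MQ+C(\sqrt{QE}+E)$. Combining this with (16) and (17) gives
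$$\mathbb E\tilde V^+\le(1-\theta\rho)\tilde V-c\eta E+C\rho\Big(\sqrt{(Q+\Sigma_*)E}+E\Big).$$
For small $\mu$, the arithmetic–geometric mean inequality absorbs the terms containing $E$, leaving
$$\mathbb E\tilde V^+\le(1-\theta\rho)\tilde V+C_\eta\rho^2(Q+\Sigma_*).\tag{18}$$

**Step 4: the change in $\Sigma_*$.** Using $\theta^2\le\theta$ and (13), sampling client $i$ gives
$$\begin{aligned}\Sigma_*^+-\Sigma_*&=\frac{2\theta}M\langle z_i-\bar z,\Delta_i\rangle_*+\frac{(M-1)\theta^2}{M^2}\|\Delta_i\|_*^2\\&\le\theta\Big(\frac{(M-1)\omega^2}{M^2}\|q_i\|_*^2-\frac{\|z_i-\bar z\|_*^2}{M-1}\Big).\end{aligned}$$
By (12),
$$\mathbb E\Sigma_*^+\le\Big(1-\frac\theta{M-1}\Big)\Sigma_*+CQ.\tag{19}$$

**Step 5: conclusion.** Put $\Lambda=\tilde V+\rho^{3/2}\Sigma_*$. By (15), $Q\le CV\le C_\eta\tilde V$. For small $\mu$, inequalities (18) and (19) therefore give
$$\mathbb E\Lambda^+\le(1-\theta\rho+C_\eta\rho^{3/2})\Lambda\le\Big(1-2(1-2\eta)\sqrt{\frac\mu{M-1}}\Big)\Lambda.$$
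Initially $\Sigma=\Sigma_*=0$, so $\Lambda\le2(M-1)\|e\|^2$. At all times $\Lambda\ge\frac\eta2(M-1)\|\bar z\|^2$. Iterating proves (a). ∎

*Proof of Theorem 3(b).* Put
$$\lambda=1+2(1+\eta)M\sqrt{\frac\mu{M-1}},\qquad a=\frac\lambda{M-1}.$$
Take a rooted $M$-regular tree whose edges are colored so that each color $1,\dots,M$ appears once at every vertex. Truncate it at depth $\ell+T$, where $\ell$ will be large.

Let $\mathcal H$ be the space of functions on its vertices, and put $\phi(x)=a^{\operatorname{depth}(x)/2}$. Let $C_i$ be spanned by the restrictions of $\phi$ to the individual edges of color $i$. These restrictions have disjoint supports.

**The gap.** Let $s=\sqrt{a/(M-1)}$. An edge with parent $x$ and child $y$ contributes
$$\frac{(f(x)+\sqrt a\,f(y))^2}{1+a}\le\frac{(1+s)f(x)^2+a(1+1/s)f(y)^2}{1+a}$$
to $\sum_i\|P_{C_i}f\|^2$. At a vertex other than the root, the total coefficient is at most
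$$\frac{(M-1)(1+s)+a(1+1/s)}{1+a}=\frac{(\sqrt{M-1}+\sqrt a)^2}{1+a}.$$
The same bound holds at the root, because $a/s=\sqrt\lambda\ge1$. Hence the gap is at least
$$1-\frac{(\sqrt{M-1}+\sqrt a)^2}{M(1+a)}=\frac{(M-1)(\sqrt\lambda-1)^2}{M(M-1+\lambda)}.$$
As $\mu\to0$, this equals $((1+\eta)^2+o(1))\mu$. It is therefore at least $(1+\eta)\mu$ when $\mu$ is small, whatever $\ell$ and $T$ are.

**The barrier.** Let $S_t$ be the set of clients sampled in round $t$. Let $\mathcal T_0$ consist of the vertices of depth at most $\ell$. Obtain $\mathcal T_{t,i}$ from $\mathcal T_{t-1}$ by adding all its neighbors along edges of color $i$, and put
$$\mathcal T_t=\bigcup_{i\in S_t}\mathcal T_{t,i},\qquad\Gamma_t=\sum_{x\in\mathcal T_t}\phi(x)^2,\qquad e=\frac{\phi\,\mathbf 1_{\mathcal T_0}}{\sqrt{\Gamma_0}}.$$

For the visit of client $i$ in round $t$, let $K_{t,i}$ consist of the functions supported on $\mathcal T_{t,i}$ and orthogonal to $\phi$. The set $\mathcal T_{t,i}$ is a disjoint union of edges of color $i$. So $R_i$ maps every function supported there into $K_{t,i}$, and these spaces form a barrier.

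They are all orthogonal to $\phi\,\mathbf 1_{\mathcal T_T}$. Hence
$$\operatorname{dist}(e,K_{\mathcal V})^2\ge\Gamma_0/\Gamma_T.$$

**The growth of $\Gamma_t$.** Give each vertex $x$ the weight $\phi(x)^2$. The children of the vertices of $\mathcal T_{t-1}$ have total weight $\lambda\Gamma_{t-1}+a$. Those already in $\mathcal T_{t-1}$ have weight $\Gamma_{t-1}-1$. Each remaining child is added with probability $N/M$. Therefore
$$\mathbb E[\Gamma_t\mid S_1,\dots,S_{t-1}]=\Gamma_{t-1}+\frac NM\big((\lambda-1)\Gamma_{t-1}+1+a\big).$$

With $c_0=(1+a)/(\lambda-1)$, iteration gives $\mathbb E\Gamma_T\le(\Gamma_0+c_0)\big(1+\frac NM(\lambda-1)\big)^T$. Choose $\ell$ so large that $\Gamma_0\ge9c_0$. Jensen's inequality yields
$$\mathbb E\operatorname{dist}(e,K_{\mathcal V})^2\ge\frac9{10}\exp\Big(-2(1+\eta)NT\sqrt{\frac\mu{M-1}}\Big).$$

Now apply Theorem 4 with $\min(\eta,1/10)$ in place of $\eta$. The resulting random system has gap at least $\mu$ with probability tending to one. It is the same for all sequences of samples, and there are only finitely many such sequences.

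Average the squared relative error over the samples, the coins and the random system, counting it as zero when the gap is below $\mu$. The result is at least $(9/10)^3-o(1)$ times the exponential above. Since $(9/10)^3>1/2$, some fixed system with gap at least $\mu$ satisfies the claim. ∎

## 3 Discussion

We have shown that the equations constructed by FedRK, once kept and shared, give the best worst-case accuracy available under any prescribed schedule. In high dimension, longer or nonlinear messages do not improve on it while the total communication remains subquadratic. Under single-client sampling, the optimal exponent is $2\sqrt{\mu/(M-1)}$ to leading order as $\mu\to0$.

The results have several limits. The constants $\delta$ and $n_0$ depend on the schedule and the other fixed parameters, and we have not estimated them. Algorithm 1 uploads one equation per visit, but a client must store the earlier equations and download those it missed. Both algorithms are analyzed with exact projections. Corollary 1(b) shows that the worst-case accuracy of Algorithm 1 is attainable with $O(n)$ bits, but it does not establish numerical stability of that algorithm.

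For sampling with $1<N<M$, the bounds in Theorems 2(b) and 3(b) do not match, and the exact exponent remains open. It would also be useful to know whether an algorithm that does not know $\mu$ can attain the sharp constant for $N=1$.
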